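\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hout}{\mathsf{H}^{\mathsf{Out}}}
\newcommand{\CD}{\mathsf{Cap}^{\mathsf{Del}}_q(d)}
\newcommand{\CI}{\mathsf{Cap}^{\mathsf{Ins}}_q(p)}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The Capacity of the Deletion Channel up to an Error Polynomially Small in the Alphabet Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary deletion channel removes each symbol independently with probability $d$. We determine its capacity up to an additive error $O((1-d)q^{-1/70})$. The implied constant is absolute, so the result holds uniformly in $d$, and it is informative when $q$ is large. The answer is an explicit expression optimized over one real parameter. It is achieved, up to this error, by repeating independent uniform letters $\ell$ or $\ell+1$ times for a suitable $\ell$. In particular, as $d\to1$ and then $q\to\infty$, the capacity per received symbol is $\ln q-\ln\ln q-2+\ln2+o(1)$ nats. If instead $q\to\infty$ and $(1-d)\log_2q\to\beta\in(0,\infty)$, then uniform transmission loses $o(1)$ nats per received symbol if and only if $\beta\ge2$. The converse rests on a lower bound on the output entropy of an arbitrary word. For the channel with independent uniform insertions, we find the capacity up to a factor $1+o(1)$ as $q\to\infty$, uniformly in the insertion rate.
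\end{abstract}

\section{Introduction}

Deletions and insertions destroy the correspondence between transmitted and received positions. They occur in DNA storage, and also in packet networks, where a full buffer drops packets and each packet is one letter of a very large alphabet~\cite{DG}. Dobrushin~\cite{Dob} proved a coding theorem for such channels, but it does not give a usable formula for the capacity; see the surveys~\cite{Mit,CR}. The capacity of the binary deletion channel is understood for small deletion probability $d$~\cite{KMS,KM}, and it was recently located numerically to within a hundredth of a bit~\cite{Pap}. As $d\to1$, the capacity per received symbol tends to a constant~\cite{Dal} whose value is unknown~\cite{MD,RC}.

Singhvi, Sabary, Bar-Lev, and Yaakobi~\cite{SSBY} proposed to approach the capacity through the \emph{input and output entropies} of individual words, continuing work of Atashpendar et al.~\cite{ABC}. For one error over a $q$-ary alphabet, they expressed these entropies by the run lengths of the word. They showed that, for a given number of runs, the extreme cases are the skewed and the balanced words. Further extremal results appear in~\cite{SSBY2,MZ}. Their input entropies assume uniform transmission, and the capacity itself is left open.

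For a $q$-ary alphabet, the basic bounds on the capacity of the deletion channel are $(1-d)\ln q-h(d)$ and $(1-d)\ln q$, where $h$ is the binary entropy function; see Diggavi and Grossglauser~\cite{DG}, who also studied Markov inputs, and the recent paper~\cite{TNB}. Mercier, Tarokh, and Labeau~\cite{MTL} showed that independent inputs become optimal when the error probabilities are fixed and $q$ grows. This cannot hold uniformly in $d$, since for fixed $q$ independent inputs achieve only $\Theta((1-d)^3)$ as $d\to1$~\cite{Sun}. Rahmati and Duman~\cite{RD} bounded the capacity, for even $q$, by $(1-d)\ln(q/2)$ plus the binary capacity. Per received symbol this is $\ln q-O(1)$, and we know of no earlier upper bound of smaller order as $d\to1$.

This work determines the capacity per received symbol up to $O(q^{-1/70})$, for all $d$ at once (Theorem~\ref{th:main}). Inputs made of blocks of two consecutive lengths, that is, with a balanced profile in the sense of~\cite{SSBY}, are optimal up to this error. For large $q$ we obtain the $q$-ary analogue of the unknown binary constant, which is $\ln q-\ln\ln q-2+\ln2+o(1)$. We also find the threshold at which uniform transmission stops being asymptotically optimal, and the first-order capacity of the insertion channel as $q\to\infty$. The constants are large and the exponent $1/70$ is not optimized. The results say nothing new about $q=2$ or $q=4$.

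The lower bound uses known ideas, namely repetition~\cite{MD} and independent run lengths~\cite{DM,KD}. Its form resembles the capacity of sticky channels~\cite{MitS}. The main contribution is the converse, which shows that no other arrangement of the letters does noticeably better. Like~\cite{FD,Che}, it uses block markers and an auxiliary output distribution. The new step concerns words that interleave their letters, such as $abab$. We show that interleaving raises the output entropy by enough to pay for describing it.

The paper proceeds as follows. Section~\ref{sec:pre} fixes the notation and states the main theorem. Section~\ref{sec:out} bounds the output entropy of an arbitrary word. Section~\ref{sec:del} proves the main theorem and derives closed forms, and Section~\ref{sec:ins} treats insertions. One concavity estimate is deferred to the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:pre}

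Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$. Entropies are in nats. A \emph{run} of a word is a maximal block of equal consecutive symbols. The \emph{deletion channel} deletes each symbol independently with probability $d\in(0,1)$ and outputs the surviving symbols in order. We write
$$p\triangleq1-d,\qquad L\triangleq\ln q,$$
and $N_\ell$ denotes a $\Bin(\ell,p)$ random variable. The \emph{output entropy} of $\bfx\in\Sigma_q^n$ is $\Hout(\bfx)\triangleq H(Y\mid X=\bfx)$. Let $C_n$ be the maximum of $I(X;Y)$ over all distributions of $X$ on $\Sigma_q^n$. The capacity is $\CD=\lim_nC_n/n$~\cite{Dob}.

The $k$-deletion channel of~\cite{SSBY}, which deletes exactly $k$ random positions, has the same limiting capacity when $k/n\to d$. Indeed, the two outputs can be coupled so that one is a subsequence of the other and their lengths differ by $o(n)$ on average. Each is then described from the other by $o(n)$ nats.

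We use three standard facts. First, marking the boundary between two blocks can only help the receiver, so $C_n$ is subadditive and
\begin{equation}\label{eq:sub}
\CD\le C_n/n\quad\text{for all }n.
\end{equation}
Second, if $\mu$ is a positive function on words with $\sum_{\bfy}\mu(\bfy)\le1$, then $H(Y)\le\E\ln(1/\mu(Y))$, and so
\begin{equation}\label{eq:dual}
C_n\le\max_{\bfx\in\Sigma_q^n}\left\{\E\left[\ln\frac1{\mu(Y)}\,\Big|\,X=\bfx\right]-\Hout(\bfx)\right\}.
\end{equation}
Third, a nonnegative integer random variable with mean $m$ has entropy at most that of the geometric law with this mean, namely
\begin{equation}\label{eq:geo}
\ln(1+m)+m\ln(1+1/m).
\end{equation}

Since $0\le\CD\le pL$, the natural scale is the capacity per received symbol.

\begin{problem}
Find $\CD/(1-d)$ up to an additive error that vanishes as $q\to\infty$ uniformly in $d$, and find inputs that attain this value.
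\end{problem}

For a real $t\ge1$, let $\Lambda$ be the random variable with values in $\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and mean $t$. Given $\Lambda$, let $N\sim\Bin(\Lambda,p)$, and let $\pi=\Pr\{N>0\}$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(t)\triangleq\frac{\pi L-h(\pi)+I(\Lambda;N)}{t}
=\frac{\pi L+\pi H(N\mid N>0)-H(N\mid\Lambda)}{t}.
\end{equation}
For an integer $\ell$, this is $\Gamma(\ell)=\big((1-d^\ell)L-h(d^\ell)\big)/\ell$.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that, for all $q\ge2$ and $0<d<1$,
$$\sup_{t\ge1}\Gamma(t)-(1-d)\,h(1/q)\ \le\ \CD\ \le\ \sup_{t\ge1}\Gamma(t)+K(1-d)\,q^{-1/70}.$$
\end{theorem}

\section{A Lower Bound on the Output Entropy}\label{sec:out}

This section bounds $\Hout(\bfx)$ in terms of the letter counts of $\bfx$ and the extent to which its letters are interleaved. A symbol of a word $\bfy$ is \emph{stray} if it lies outside the first run of its letter. Let $J_a(\bfy)$ be the number of stray copies of $a$, and let $J(\bfy)=\sum_aJ_a(\bfy)$. For example, $\bfy=\texttt{0010012}$ has $J_0=2$, $J_1=1$, and $J_2=0$.

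\begin{lemma}\label{lm:out}
Let the letter $a$ occur $\ell_a$ times in $\bfx$, and let $Y$ be the channel output for $\bfx$. Then
$$\Hout(\bfx)\ge\sum_{a:\,\ell_a\ge1}\left(H(N_{\ell_a})+\frac{d^{\ell_a-1}}{p\,\ell_a}\,\E J_a(Y)\right).$$
\end{lemma}
\begin{proof}
Let $\boldsymbol c=(c_a)_a$ be the vector of letter counts of $Y$. Its entries are independent, and $c_a\sim\Bin(\ell_a,p)$. Hence
$$\Hout(\bfx)=\sum_aH(N_{\ell_a})+H(Y\mid\boldsymbol c).$$
Fix a total order on $\Sigma_q$. Let $Y^{(a)}$ be the subword of $Y$ formed by the letters that are at most $a$. Let $Z_a$ be the set of surviving positions of $\bfx$ whose letters are smaller than $a$. Since $Z_a$ determines $Y^{(b)}$ for every $b$ smaller than $a$, the chain rule gives
$$H(Y\mid\boldsymbol c)\ge\sum_aH\big(Y^{(a)}\mid Z_a,\boldsymbol c\big).$$

Below, sums over $i<j$ range over pairs of positions with $x_i=x_j=a$. The event $c_a=1$ has probability $\ell_apd^{\ell_a-1}$ and is independent of $Z_a$. Given $Z_a$ and a vector $\boldsymbol c$ with $c_a=1$, the surviving copy of $a$ is uniform among its $\ell_a$ positions. Two positions $i<j$ give different words $Y^{(a)}$ exactly when $Z_a$ meets the interval $(i,j)$. The entropy of a distribution is at least the probability that two independent samples from it differ. Therefore
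\begin{equation}\label{eq:gini}
H\big(Y^{(a)}\mid Z_a,\boldsymbol c\big)\ge\ell_apd^{\ell_a-1}\cdot\frac2{\ell_a^2}\sum_{i<j}\Pr\{Z_a\cap(i,j)\ne\emptyset\}.
\end{equation}

Let $s_{ij}$ be the probability that some letter other than $a$ survives in $(i,j)$. When this happens, $Z_a$ meets $(i,j)$ for the chosen order or for its reverse. Averaging~\eqref{eq:gini} over these two orders gives
$$H(Y\mid\boldsymbol c)\ge\sum_{a:\,\ell_a\ge1}\frac{pd^{\ell_a-1}}{\ell_a}\sum_{i<j}s_{ij}.$$
Finally, each stray copy of $a$ and the first surviving copy of $a$ form a pair of surviving positions with a different surviving letter between them. Thus $\E J_a(Y)\le p^2\sum_{i<j}s_{ij}$, and the lemma follows.
\end{proof}

Equality holds when every letter of $\bfx$ forms a single run, because $Y$ is then a function of $\boldsymbol c$ and has no stray symbols.

\section{The Capacity of the Deletion Channel}\label{sec:del}

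We first prove the lower bound of Theorem~\ref{th:main}. We then reduce the upper bound to an optimization over the number of copies of a single letter, and show that two consecutive values suffice in this optimization.

\subsection{The Lower Bound}

\begin{lemma}\label{lm:ach}
For all $q\ge2$, $0<d<1$, and $t\ge1$, we have $\CD\ge\Gamma(t)-p\,h(1/q)$.
\end{lemma}
\begin{proof}
Let $X$ consist of $R$ blocks, where block $i$ has $\Lambda_i$ copies of a letter $A_i$. The letters are uniform, each $\Lambda_i$ is distributed as $\Lambda$, and all are independent. Let $N^{(i)}$ be the number of survivors in block $i$. The law of $Y$ depends on the blocks only through $X$, and $Y$ is a function of the pairs $(A_i,N^{(i)})$. Hence $H(Y\mid X)\le R\,H(N\mid\Lambda)$.

Let $Y'$ be the list of the pairs $(A_i,N^{(i)})$ with $N^{(i)}>0$. Conditioning on its length gives
$$H(Y')\ge R\pi\big(L+H(N\mid N>0)\big).$$
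Given $Y$, the list is determined by the set $S$ of positions of $Y$ at which an entry begins that has the same letter as the previous entry. We have $\E|S|\le\E|Y|/q$ and $\E|Y|=Rtp$. By subadditivity of entropy and concavity of $h$, it follows that $H(Y'\mid Y)\le Rtp\,h(1/q)$. Since $H(Y)\ge H(Y')-H(Y'\mid Y)$, we obtain
$$I(X;Y)\ge Rt\big(\Gamma(t)-p\,h(1/q)\big).$$
On the other hand, $R\le|X|\le R(t+1)$ and $\E|X|=Rt$. So, as $R\to\infty$,
$$I(X;Y)\le H(|X|)+\E\,C_{|X|}=Rt\,\CD+o(R).\qedhere$$
\end{proof}

\subsection{The Upper Bound: Reduction to a Single Letter}

In the rest of this section $q\ge q_0$, where $q_0$ is a sufficiently large absolute constant. Set
$$\varepsilon\triangleq q^{-1/64},\qquad\kappa\triangleq\frac L{31},\qquad
\ell_0\triangleq\left\lceil\frac1{pL}\right\rceil,\qquad
\ell_1\triangleq\max\left\{1,\left\lfloor\frac{30}{pL}\right\rfloor\right\},$$
and note that $\ell_0\le\ell_1$. A distribution $Q$ on the positive integers is \emph{admissible} if $Q(j)\ge\varepsilon2^{-j}$ for all $j\ge1$. For such $Q$, define
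\begin{equation}\label{eq:f}
f_Q(\ell)\triangleq\frac1{p\ell}\left(\sum_{j\ge1}\Pr\{N_\ell=j\}\ln\frac q{Q(j)}-H(N_\ell)\right).
\end{equation}
This will be the contribution to~\eqref{eq:dual}, per received symbol, of a letter that occurs $\ell$ times. We also need the fraction of its received copies that are repetitions,
$$r_\ell\triangleq\frac{\E(N_\ell-1)_+}{p\ell}=1-\frac{1-d^\ell}{p\ell}=\frac1\ell\sum_{i=0}^{\ell-1}(1-d^i).$$
For fixed $\ell$, the quantity $r_\ell$ is nondecreasing in $p$. From $ip-\binom i2p^2\le1-d^i\le ip$ we get
\begin{equation}\label{eq:r}
r_\ell\le\frac{(\ell-1)p}2,\qquad\text{and}\qquad r_\ell\ge\frac{p\ell}4\left(1-\frac{p\ell}3\right)\quad\text{if }\ell\ge2\text{ and }p\ell\le1.
\end{equation}

The next lemma shows that a frequent letter remains inferior even if each of its repetitions is given a bonus of $\kappa$ nats.

\begin{lemma}\label{lm:heavy}
If $q\ge q_0$, $Q$ is admissible, and $\ell>\ell_1$, then $f_Q(\ell)+\kappa r_\ell\le f_Q(\ell_0)$.
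\end{lemma}
\begin{proof}
Let $\theta=\ln(1/Q(1))\ge0$, and note that $\Pr\{N_\ell=1\}=p\ell d^{\ell-1}$. By~\eqref{eq:r} we have $r_{\ell_0}L\le1/2$. Since $p\ell_0\ge1/L$, the bound~\eqref{eq:geo} gives
$$\frac{H(N_{\ell_0})}{p\ell_0}\le1+\ln(1+L)\le\ln L+\frac32.$$
Hence
\begin{equation}\label{eq:l0}
f_Q(\ell_0)\ge L-\ln L-2+\theta d^{\ell_0-1}.
\end{equation}

Now let $\ell>\ell_1$, so that $\ell\ge2$ and $p\ell>30/L$. Write $r=r_\ell$ and $u=rL$. By~\eqref{eq:r} and monotonicity in $p$,
$$u\ge\frac{30}4\left(1-\frac{10}L\right)\ge7,\qquad r\ge\frac{\min\{p\ell,1\}}6.$$
We claim that $H(N_\ell)/(p\ell)\ge\ln(1/r)-2$. If $r\ge1/6$, the right-hand side is negative. Otherwise $p\ell\le6r<1$. The probability that $N_\ell>0$ equals $(1-r)p\ell$, so
$$\frac{H(N_\ell)}{p\ell}\ge\frac{h\big((1-r)p\ell\big)}{p\ell}\ge(1-r)\ln\frac1{6r}\ge\ln\frac1r-\ln6-\frac1{6e}\ge\ln\frac1r-2.$$
For $j\ge2$, admissibility gives $\ln(1/Q(j))\le(j-1)\ln(4/\varepsilon)$. Therefore
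\begin{equation}\label{eq:l}
f_Q(\ell)\le L-u+\theta d^{\ell-1}+r\ln\frac4\varepsilon+\ln u-\ln L+2.
\end{equation}
We have $d^{\ell-1}\le d^{\ell_0-1}$ and $\kappa+\ln(4/\varepsilon)\le L/10$. Subtracting~\eqref{eq:l} from~\eqref{eq:l0} gives
$$f_Q(\ell_0)-f_Q(\ell)-\kappa r\ge0.9\,u-\ln u-4,$$
which is positive for $u\ge7$.
\end{proof}

We can now bound the capacity. Each stray symbol of the output will be described at a cost of $\kappa$ nats. Lemma~\ref{lm:heavy} covers this cost for frequent letters, and Lemma~\ref{lm:out} covers it for the others.

\begin{lemma}\label{lm:conv}
If $q\ge q_0$ and $Q$ is admissible, then, with an absolute implied constant,
$$\frac{\CD}p\le\max_{1\le\ell\le\ell_1}f_Q(\ell)+O(q^{-1/70}).$$
\end{lemma}
\begin{proof}
Take the block length $n=\lceil1/(\varepsilon p)\rceil$. The mean output length $m=pn$ satisfies $1/\varepsilon\le m\le2/\varepsilon$, and hence $2\ln(2m)\le\kappa$. Let $g$ be the geometric law on $\{0,1,\ldots\}$ with mean $m$.

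Let $\bfy$ be a word of length $M$. List its distinct letters $a_1,\ldots,a_s$ in order of first appearance, and let $j_1,\ldots,j_s$ be their counts. Define
$$\mu(\bfy)\triangleq\frac{g(M)}{M+1}\,M^{-2J(\bfy)}\prod_{i=1}^s\frac{Q(j_i)}q,$$
with $0^0=1$. We check that $\sum_{\bfy}\mu(\bfy)\le1$. For fixed $M$, the products $\prod_iQ(j_i)/q$ sum to at most $1$ over all lists with $\sum_ij_i=M$. Indeed, this sum is at most the probability that a random walk with steps drawn from $Q$ visits $M$. Given the list and $J\in\{0,\ldots,M\}$, there are at most $M^{2J}$ choices for the positions and letters of the stray symbols. These choices determine $\bfy$, because the remaining positions hold the first runs of $a_1,\ldots,a_s$, in this order and with known lengths. Summing over $J$ and $M$ proves the claim.

Fix $\bfx\in\Sigma_q^n$ with letter counts $\ell_a$, and let $M=|Y|$ and $J=J(Y)$. Then
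$$\E\ln\frac{M+1}{g(M)}\le2\ln(1+m)+1.$$
Since $J\le M$ and $M(M-2m)\le(M-m)^2$,
$$2J\ln M\le2J\ln(2m)+\frac{M(M-2m)_+}m\le\kappa J+\frac{(M-m)^2}m,$$
where the left side is read as $0$ if $M=0$. The last term has mean at most $1$. Combining these estimates with Lemma~\ref{lm:out} and~\eqref{eq:f}, we obtain
\begin{equation}\label{eq:letters}
\E\ln\frac1{\mu(Y)}-\Hout(\bfx)\le2\ln(1+m)+2+\sum_{a:\,\ell_a\ge1}\left[p\ell_af_Q(\ell_a)+\left(\kappa-\frac{d^{\ell_a-1}}{p\ell_a}\right)\E J_a(Y)\right].
\end{equation}

Let $f^*=\max_{\ell\le\ell_1}f_Q(\ell)$. We show that each bracket is at most $p\ell_af^*$.

\noindent\textbf{Case I:} $\ell_a=1$. Here $J_a(Y)=0$.

\noindent\textbf{Case II:} $2\le\ell_a\le\ell_1$. Here $p\ell_a\le30/L$, so
$$\frac{d^{\ell_a-1}}{p\ell_a}\ge\frac1{p\ell_a}-1\ge\frac L{30}-1\ge\kappa.$$

\noindent\textbf{Case III:} $\ell_a>\ell_1$. The first received copy of $a$ is not stray, so $\E J_a(Y)\le p\ell_ar_{\ell_a}$. By Lemma~\ref{lm:heavy}, the bracket is at most $p\ell_af_Q(\ell_0)\le p\ell_af^*$.

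Since $\sum_ap\ell_a=m$, the bounds~\eqref{eq:sub}, \eqref{eq:dual}, and~\eqref{eq:letters} give
$$\frac{\CD}p\le f^*+\frac{2\ln(1+m)+2}m=f^*+O(\varepsilon L).$$
The lemma follows because $\varepsilon L=O(q^{-1/70})$.
\end{proof}

\subsection{The Upper Bound: Balanced Block Lengths}

The following lemma, proved in the Appendix, explains why two block lengths suffice.

\begin{lemma}\label{lm:concave}
If $q\ge q_0$ and $Q$ is admissible, then $f_Q$ is strictly concave on $\{1,\ldots,\ell_1\}$. In particular, it has at most two maximizers in this set, and if there are two then they are consecutive.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is Lemma~\ref{lm:ach}. For $q<q_0$, the upper bound holds with a large enough $K$, because $\CD\le pL$ and $\sup_t\Gamma(t)\ge\lim_{\ell\to\infty}\Gamma(\ell)=0$.

Let $q\ge q_0$. For a distribution $P$ on $\{1,\ldots,\ell_1\}$, the distribution $Q_P(j)=(1-\varepsilon)P(j)+\varepsilon2^{-j}$, $j\ge1$, is admissible. For a second distribution $w$ on $\{1,\ldots,\ell_1\}$, let
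$$F(w,P)=\sum_\ell w(\ell)f_{Q_P}(\ell).$$
This function is continuous, linear in $w$, and convex in $P$, so it has a saddle point $(w^*,P^*)$ by the minimax theorem. The distribution $w^*$ is supported on the maximizers of $f_{Q_{P^*}}$. By Lemma~\ref{lm:concave}, it is supported on at most two consecutive integers.

Let $\Lambda$ have law proportional to $w^*(\ell)/\ell$, and let $t=\E\Lambda\in[1,\ell_1]$. Then $\Lambda$ is the variable in the definition of $\Gamma(t)$, and $w^*(\ell)=\ell\Pr\{\Lambda=\ell\}/t$. Let $P$ be the law of $N$ given $N>0$. Since $Q_P\ge(1-\varepsilon)P$ and $\pi\le pt$, the definitions~\eqref{eq:Gamma} and~\eqref{eq:f} give
$$\max_{\ell\le\ell_1}f_{Q_{P^*}}(\ell)=F(w^*,P^*)\le F(w^*,P)\le\frac{\Gamma(t)}p+\frac\pi{pt}\ln\frac1{1-\varepsilon}\le\frac{\Gamma(t)}p+2\varepsilon.$$
By Lemma~\ref{lm:conv},
\begin{equation}\label{eq:restricted}
\CD\le\sup_{1\le t\le\ell_1}\Gamma(t)+O(pq^{-1/70}),
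\end{equation}
which completes the proof.
\end{proof}

\subsection{Closed Forms and Uniform Transmission}

Using a single block length costs little and gives a simpler formula.

\begin{corollary}\label{cor:closed}
As $q\to\infty$, uniformly in $0<d<1$,
$$\CD=\max_{\ell\in\{1,2,\ldots\}}\frac{(1-d^\ell)\ln q-h(d^\ell)}\ell+O\left(\frac{1-d}{\ln q}\right).$$
If moreover $(1-d)\ln q>15$, then $\CD=(1-d)\ln q-h(d)+O\big((1-d)q^{-1/70}\big)$.
\end{corollary}
\begin{proof}
Expanding $I(\Lambda;N)$ by first revealing whether $N>0$ gives
$$t\,\Gamma(t)=\E[\Lambda\,\Gamma(\Lambda)]+\pi\,I(\Lambda;N\mid N>0).$$
Let $\ell=\lfloor t\rfloor$, and let $N'$ be distributed as $N_\ell$ given $N_\ell>0$. Conditioning on the first survivor shows that $\Pr\{N'\ge2\}\le(\ell-1)p$. The law of $N_{\ell+1}$ given $N_{\ell+1}>0$ is a mixture of two laws. One is the law of $N'$ plus an independent Bernoulli$(p)$ variable. The other is the point mass at $1$, and it has weight $d^\ell/\sum_{i=0}^\ell d^i\le1/(\ell+1)$. So the two conditional laws are within total variation distance $2p$.

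A channel with two inputs whose output laws are at distance $\eta$ is a degraded erasure channel with erasure probability $1-\eta$. Hence $I(\Lambda;N\mid N>0)\le2p\ln2\le2p$. Together with $\pi\le pt$, Lemma~\ref{lm:ach}, and~\eqref{eq:restricted}, this yields
\begin{equation}\label{eq:sandwich}
\max_{\ell\ge1}\Gamma(\ell)-p\,h(1/q)\le\CD\le\max_{\ell\le\ell_1}\Gamma(\ell)+2p^2\,\mathbb I_{\ell_1>1}+O(pq^{-1/70}),
\end{equation}
where both maxima are over integers. Since $\ell_1>1$ exactly when $pL\le15$, both statements follow.
\end{proof}

The next corollary concerns the regime in which almost all symbols are deleted.

\begin{corollary}\label{cor:high}
As $q\to\infty$, the lower and upper limits of $\CD/(1-d)$ as $d\to1$ are both equal to
$$\sup_{\lambda>0}\frac{(1-e^{-\lambda})\ln q-h(e^{-\lambda})}\lambda+O(q^{-1/70})
=\ln q-\ln\ln q-2+\ln2+O\left(\frac{\ln\ln q}{\ln q}\right).$$
\end{corollary}
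\begin{proof}
Let $\gamma(\lambda)$ be the function under the supremum. It is continuous and bounded above, and $\Gamma(\ell)=|\ln d|\,\gamma(\ell|\ln d|)$. As $d\to1$, we have $|\ln d|/p\to1$ and $\ell_1|\ln d|\to30/L$, and the points $\ell|\ln d|$ become dense in $(0,\infty)$. By~\eqref{eq:sandwich}, both limits lie between
$$\sup_{\lambda>0}\gamma(\lambda)-h(1/q)\qquad\text{and}\qquad\sup_{0<\lambda\le30/L}\gamma(\lambda)+O(q^{-1/70}).$$
So both limits and both suprema agree up to $O(q^{-1/70})$. Uniformly for $0<\lambda\le30/L$,
$$\gamma(\lambda)=\frac{1-e^{-\lambda}}\lambda\big(L+\ln(1-e^{-\lambda})\big)-e^{-\lambda}=L+\ln\lambda-\frac{\lambda L}2-1+O\left(\frac{\ln L}L\right).$$
The main term is largest at $\lambda=2/L$.
\end{proof}

Finally, we compare the capacity with the rate of uniform transmission. Let $\mathsf U_q(d)$ be the limit of $I(X;Y)/n$ for $X$ uniform on $\Sigma_q^n$.

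\begin{corollary}\label{cor:unif}
If $q\to\infty$ and $(1-d)\log_2q\to\beta\in(0,\infty)$, then
$$\frac{\CD-\mathsf U_q(d)}{1-d}\ \longrightarrow\ \max_{\ell\in\{1,2,\ldots\}}\left\{\ln\ell-\frac{(\ell-1)\beta\ln2}2\right\}.$$
The limit is zero if and only if $\beta\ge2$.
\end{corollary}
\begin{proof}
For uniform $X$ we have $pnL\le H(Y)\le pnL+\ln(n+1)$ and $H(Y\mid X)\le nh(d)$. Thus $\mathsf U_q(d)\ge\Gamma(1)$. If the letters of $\bfx$ are distinct, the output determines the deleted positions, and $\Hout(\bfx)=nh(d)$. This happens with probability at least $1-n^2/q$. The analogue of~\eqref{eq:sub} holds for uniform inputs, and taking $n=\lceil q^{1/3}\rceil$ gives
$$\mathsf U_q(d)=\Gamma(1)+O(Lq^{-1/3})=\Gamma(1)+o(p).$$
In the present regime $\ell_1$ is bounded, and for each fixed $\ell$,
$$\frac{\Gamma(\ell)}p=(1-r_\ell)\big(L+\ln(1-d^\ell)\big)+\frac{d^\ell\ln d}p=L+\ln p-1+\ln\ell-\frac{(\ell-1)pL}2+o(1).$$
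The limit now follows from~\eqref{eq:sandwich}. It is zero exactly when $\beta\ge2\log_2\ell/(\ell-1)$ for all $\ell\ge2$, and the strongest of these conditions is the one for $\ell=2$.
\end{proof}

In this limit the best block length increases from $\ell$ to $\ell+1$ as $\beta$ falls below $2\log_2(1+1/\ell)$. There are therefore infinitely many transitions.

\section{The Insertion Channel}\label{sec:ins}

We now consider the version of the $k$-insertion channel with independent errors. Before each input symbol, the channel inserts $j\ge0$ independent uniform letters with probability $p(1-p)^j$, where $0<p<1$. Thus each output symbol is the next input symbol with probability $p$, and is a uniform letter otherwise. Let $\CI$ be the capacity per input symbol. Define
$$V(y\mid a)\triangleq p\,\mathbb I_{y=a}+\frac{1-p}q,\qquad\Phi\triangleq L-H\big(V(\cdot\mid a)\big).$$
The proof below shows that $L-\Phi$ is the minimum output entropy per received symbol, attained by constant words. For large $q$, this minimum determines the capacity to first order. The scheme is orthogonal signaling, as in~\cite{Ver,HNG}, with coarse position information as in~\cite{Sun}.

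\begin{theorem}\label{th:ins}
We always have $\CI\le\Phi/p$, and $\CI=(1-o(1))\,\Phi/p$ as $q\to\infty$, uniformly in $p$. In particular, if $q\to\infty$ and $pq\to\lambda\in(0,\infty)$, then
$$\CI\longrightarrow\left(1+\frac1\lambda\right)\ln(1+\lambda)-1.$$
\end{theorem}
\begin{proof}
Extend an input of length $n$ by fixed symbols and let the channel run forever. Given the input and the past of the channel, the next output has law $V(\cdot\mid a)$ for some letter $a$. So the first $m$ outputs have entropy at least $m(L-\Phi)$ for each input, with equality for an infinite constant word. They therefore carry at most $m\Phi$ nats. The true output length $M$ has mean $n/p$ and variance $O(n)$. Taking $m=\lceil n/p\rceil$ gives
$$I(X;Y)\le m\Phi+H(M)+L\,\E(M-m)_+=n\Phi/p+o(n).$$

For the lower bound, write $\lambda=pq$. We have
$$\Phi=\Big(p+\frac{1-p}q\Big)\ln\big(1+p(q-1)\big)+(1-p)\Big(1-\frac1q\Big)\ln(1-p).$$
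This gives the stated limit of $\Phi/p$, and also $\Phi/p\le(1+1/\lambda)\ln(1+\lambda)\le1+\ln(1+\lambda)$.

\noindent\textbf{Case I:} $\ln\lambda\ge\sqrt L$. For uniform inputs, $H(Y)\ge nL/p$ and $H(Y\mid X)\le nh(p)/p+nL(1-p)/p$. Hence
$$\CI\ge L-h(p)/p\ge\ln\lambda-1\ge(1-o(1))\,\Phi/p.$$

\noindent\textbf{Case II:} $\ln\lambda<\sqrt L$. Fix $\delta\in(0,1)$, and let
$$T=\lceil(1+\delta)L/\Phi\rceil,\qquad w=\lceil\delta T\rceil,\qquad\ell=\lceil(1+2\delta)pT\rceil.$$
Then $pT\to\infty$ and $T\Phi=(1+\delta+o(1))L$.

We first show that a letter $a$ can be recovered with probability $1-o(1)$ from $T$ independent samples $Y_i\sim V(\cdot\mid a)$. Call $b$ \emph{accepted} if $\sum_i\ln(qV(Y_i\mid b))\ge(1+\delta/2)L$. For $b\ne a$ we have $\E[qV(Y_i\mid b)]=1-p^2\le1$. By Markov's inequality and a union bound, some $b\neq a$ is accepted with probability at most $q^{-\delta/2}$.

The variable $\xi=\ln(qV(Y_i\mid a))$ satisfies $\E\xi=\Phi$, $\E e^{-\xi}=1$, and $\xi\le\ln(1+\lambda)$. For all real $s$ we have $s^2\le(2+s_+)(s-1+e^{-s})$. This follows from $e^{-s}\ge1-s+s^2/2$ for $s\le0$, and from $e^{-s}\ge(2-s)/(2+s)$ for $s\ge0$. Thus $\E\xi^2\le(2+\ln(1+\lambda))\Phi$. The sum for $b=a$ has mean $T\Phi$ and variance $O(L^{3/2})$, so $a$ is accepted with probability $1-o(1)$ by Chebyshev's inequality.

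Now transmit $R$ independent uniform letters, each repeated $\ell$ times. Let $\sigma_i$ be the output position of the last copy of the $i$-th letter, let $\sigma_0=0$, and let $S_i=\lceil\sigma_i/w\rceil$. The increments of $S=(S_i)_i$ are nonnegative and have mean $O(1/\delta)$, so $H(S)\le R\cdot O_\delta(1)$ by~\eqref{eq:geo}.

Given $S$, decode the $i$-th letter from the $T$ outputs that follow position $wS_{i-1}$. If that letter were repeated forever, these outputs would be independent samples as above. The actual outputs agree with them unless $\ell$ input symbols are emitted within $T+w$ steps after $\sigma_{i-1}$. This has probability $\Pr\{\Bin(T+w,p)\ge\ell\}=o(1)$. By Fano's inequality,
$$I(X;Y)\ge I(X;Y,S)-H(S)\ge R\,(1-o(1))L.$$
Dividing by $R\ell$ gives
$$\CI\ge\frac{(1-o(1))\,\Phi}{(1+\delta)(1+2\delta)\,p}.$$
All error terms are uniform in $p$, and $\delta$ is arbitrary.
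\end{proof}

\section*{Appendix}

We prove Lemma~\ref{lm:concave}. For a function $\varphi$ on the integers, write $\Delta\varphi(\ell)=\varphi(\ell+1)-2\varphi(\ell)+\varphi(\ell-1)$. Let $2\le\ell\le\ell_1-1$. Then $p(\ell+1)\le30/L$, and in particular $d\ge1/2$.

We use the identities
$$\frac{\Pr\{N_\ell=j\}}{p\ell}=\frac{\Pr\{N_{\ell-1}=j-1\}}j,\qquad H(N_\ell)=\ell h(p)-\E\ln\binom\ell{N_\ell}.$$
They give
\begin{equation}\label{eq:split}
f_Q(\ell)=\E\psi(N_{\ell-1})+\frac{G_1(\ell)-G_p(\ell)-G_d(\ell)}p-\frac{h(p)}p,
\end{equation}
where
$$\psi(i)=\frac1{i+1}\ln\frac q{Q(i+1)},\qquad G_s(\ell)=\frac1\ell\,\E\ln\big(\Bin(\ell,s)!\big).$$
Admissibility implies $0\le\psi\le2L$. The second difference of the first term of~\eqref{eq:split} is therefore
$$p^2\,\E\big[\psi(N_{\ell-2}+2)-2\psi(N_{\ell-2}+1)+\psi(N_{\ell-2})\big]\le4Lp^2.$$

For the second term we use an integral representation, as in~\cite{CheE}. Frullani's integral gives $\ln j=\int_0^1\frac{1-(1-z)^{j-1}}{|\ln(1-z)|}\dd z$, and summing gives
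$$\ln j!=\int_0^1\left(j-\frac{1-(1-z)^j}z\right)\frac{\mathrm dz}{|\ln(1-z)|}.$$
Since $\E(1-z)^{\Bin(\ell,s)}=(1-sz)^\ell$, it follows that
$$G_s(\ell)=\int_0^1\left(s-\frac1z\int_0^{sz}(1-u)^{\ell-1}\dd u\right)\frac{\mathrm dz}{|\ln(1-z)|}.$$
Hence $\Delta G_s(\ell)=-D(s)$, where
$$D(s)=\int_0^1\left(\int_0^{sz}u^2(1-u)^{\ell-2}\dd u\right)\frac{\mathrm dz}{z\,|\ln(1-z)|}.$$
The inequalities $z\le|\ln(1-z)|\le z/(1-z)$ give
$$D(p)\le\int_0^1\frac{p^3z}3\dd z=\frac{p^3}6,\qquad
D(1)-D(d)\ge p\,d^2\int_0^1z(1-z)^{\ell-1}\dd z=\frac{p\,d^2}{\ell(\ell+1)}.$$
Altogether,
$$\Delta f_Q(\ell)\le4Lp^2+\frac{p^2}6-\frac{d^2}{\ell(\ell+1)}\le p^2\left(5L-\frac{L^2}{3600}\right),$$
which is negative for $q\ge q_0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ABC} A. Atashpendar, M. Beunardeau, A. Connolly, R. G\'eraud, D. Mestel, A. W. Roscoe, and P. Y. A. Ryan, ``From clustering supersequences to entropy minimizing subsequences for single and double deletions,'' arXiv:1802.00703.
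\bibitem{Che} M. Cheraghchi, ``Capacity upper bounds for deletion-type channels,'' \emph{J. ACM}, vol. 66, no. 2, 2019.
\bibitem{CheE} M. Cheraghchi, ``Expressions for the entropy of basic discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 7, 2019.
\bibitem{CR} M. Cheraghchi and J. Ribeiro, ``An overview of capacity results for synchronization channels,'' arXiv:1910.07199.
\bibitem{Dal} M. Dalai, ``A new bound on the capacity of the binary deletion channel with high deletion probabilities,'' in \emph{Proc. ISIT}, 2011.
\bibitem{DG} S. Diggavi and M. Grossglauser, ``On information transmission over a finite buffer channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 3, 2006.
\bibitem{Dob} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol. 3, no. 4, 1967.
\bibitem{DM} E. Drinea and M. Mitzenmacher, ``Improved lower bounds for the capacity of i.i.d. deletion and duplication channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 8, 2007.
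\bibitem{FD} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 6, 2010.
\bibitem{HNG} Y.-C. Huang, U. Niesen, and P. Gupta, ``Energy-efficient communication in the presence of synchronization errors,'' arXiv:1301.6589.
\bibitem{KMS} A. Kalai, M. Mitzenmacher, and M. Sudan, ``Tight asymptotic bounds for the deletion channel with small deletion probabilities,'' in \emph{Proc. ISIT}, 2010.
\bibitem{KM} Y. Kanoria and A. Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, 2013.
\bibitem{KD} A. Kirsch and E. Drinea, ``Directly lower bounding the information capacity for channels with i.i.d. deletions and duplications,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{MZ} H. Ma and W. Zhang, ``Maximal input entropy for binary two-deletion and two-insertion channels,'' arXiv:2611.01064.
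\bibitem{MTL} H. Mercier, V. Tarokh, and F. Labeau, ``Bounds on the capacity of discrete memoryless channels corrupted by synchronization and substitution errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
\bibitem{MitS} M. Mitzenmacher, ``Capacity bounds for sticky channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 1, 2008.
\bibitem{Mit} M. Mitzenmacher, ``A survey of results for deletion channels and related synchronization channels,'' \emph{Probab. Surveys}, vol. 6, 2009.
\bibitem{MD} M. Mitzenmacher and E. Drinea, ``A simple lower bound for the capacity of the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
\bibitem{Pap} D. Papailiopoulos, ``Binary deletion channel capacity to within one hundredth of a bit,'' arXiv:2609.19412.
\bibitem{RD} M. Rahmati and T. M. Duman, ``Upper bounds on the capacity of deletion channels using channel fragmentation,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 1, 2015.
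\bibitem{RC} I. Rubinstein and R. Con, ``Improved upper and lower bounds on the capacity of the binary deletion channel,'' in \emph{Proc. ISIT}, 2023.
\bibitem{SSBY} S. Singhvi, O. Sabary, D. Bar-Lev, and E. Yaakobi, ``The input and output entropies of the $k$-deletion/insertion channel,'' arXiv:2202.03024.
\bibitem{SSBY2} S. Singhvi, O. Sabary, D. Bar-Lev, and E. Yaakobi, ``Conditional entropies of $k$-deletion/insertion channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, no. 9, 2025.
\bibitem{Sun} B. Sun, ``Cubic information rates for i.i.d. inputs at high deletion probabilities,'' arXiv:2612.17815.
\bibitem{TNB} H. Tavakoli, T. Nguyen, and B. Bose, ``Combinatorial capacity bounds for the $q$-ary deletion channel,'' arXiv:2607.19559.
\bibitem{Ver} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, no. 5, 1990.
\end{thebibliography}
\end{document}
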